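# A Critical Delay in the Design of Leader-Follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider leader-follower consensus on an undirected graph with unit weights, $N$ followers and $m\le N$ edges between leaders and followers, and put $\rho=N/m$. Pirani, Moradi Shahrivar, Fidan and Sundaram bound the $\mathcal H_\infty$ disorder below by $\rho$, and point out that it competes with tolerance to delay. We determine how far this bound can be improved when the network must stay stable under a delay $\tau\in[\pi/10,\pi/8]$. As in their work, disorder is measured in the delay-free model. For $\tau\ge\pi/9$, the least possible $\mathcal H_\infty$ disorder is $\Theta(\rho^2)$. For $\tau<\pi/9$ it is $\Theta(\rho\min\{\rho,K\})$, where $K=-\log_2(\frac{\pi}{2\tau}-\frac92)$. When $K\to\infty$ and $\rho/K\to\infty$, it is $(\frac34+o(1))\rho K$. We prove corresponding results for $\mathcal H_2$ disorder, and show that subdivided random cubic graphs attain both leading constants at once. We also find the asymptotically best algebraic connectivity of large leaderless networks as $\tau$ increases to $\pi/9$.

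## I. Introduction

A consensus network attenuates disturbances well when the small eigenvalues of its grounded Laplacian are large. It tolerates long delays when the largest eigenvalue is small. Adding edges helps the first goal and hurts the second. Olfati-Saber and Murray [2] described this conflict for leaderless networks.

Pirani, Moradi Shahrivar, Fidan and Sundaram [1] posed it as a design problem for networks with leaders: minimize the largest eigenvalue while keeping the smallest at least $\beta$. Their solution joins every follower directly to $\beta$ leaders. We study the same problem when most followers cannot be joined to a leader.

In this setting, the $\mathcal H_\infty$ disorder is at least the number of followers per leader edge [1], [3]. This bound limits the scalability of bounded-degree networks [4], and random regular graphs of sufficiently large constant degree with one leader attain it up to a constant factor [3]. It does not depend on the delay. Methods for improving a given delayed network are developed in [5], whereas our concern is what the best topology can achieve.

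The closest structural results come from spectral graph theory. Woo and Neumaier [6] showed that graphs with adjacency spectral radius at most $3/\sqrt2$ are essentially paths or cycles with pendant paths. Wang, Belardo and Huang [7] proved the analogue for Laplacian spectral radius at most $9/2$; see also the survey [8]. Lan and Lu [9] bounded the spacing of the pendant paths in the adjacency case and deduced that the diameter is linear. Lowering a spectral radius by subdividing edges goes back to Hoffman and Smith [10].

Thus the number $9/2$, and the path-like shape of graphs below it, are known for ordinary Laplacians. These classifications stop at the threshold, and above it arbitrarily large subdivided expanders appear. We prove a decomposition that holds on both sides of the threshold, for grounded Laplacians with any number of leader edges. It is accurate enough to give exact leading constants.

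Sections II and III fix the notation and the problem. Section IV proves the decomposition, and Section V turns it into lower bounds. Section VI gives matching constructions and the main theorems. Section VII treats leaderless networks, and Section VIII concludes.

## II. Notation

Graphs are simple and undirected, with unit weights. A *network* is a finite connected graph whose vertices are divided into nonempty sets $\mathcal S$ of leaders and $\mathcal F$ of followers. An edge between $\mathcal S$ and $\mathcal F$ is a *link*. We write $N=|\mathcal F|$, $m$ for the number of links, and $\rho=N/m$.

The grounded Laplacian $L_g$ is the principal submatrix of the Laplacian $L$ indexed by $\mathcal F$. Graph distance is $d(x,y)$. The energy of a function $f$ on the vertices is $E(f)=\sum_{xy}(f(x)-f(y))^2$, summed over edges. We use the standard identities

$$
\frac1{\lambda_1(L_g)}=\max_f\frac{\|f\|^2}{E(f)},\qquad (L_g^{-1})_{vv}=\max_f\frac{f(v)^2}{E(f)},\tag{1}
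$$

where $f\neq0$ vanishes on $\mathcal S$. The letter $C$ denotes absolute constants. For flows and effective resistance, see [11].

## III. Problem Statement

Following [1], the two disorders of a network are

$$
H_\infty=\frac1{\lambda_1(L_g)},\qquad H_2=\frac12\operatorname{trace}(L_g^{-1}).
$$

They are the $\mathcal H_\infty$ norm and the squared $\mathcal H_2$ norm of $\dot e=-L_ge+w$. The delayed system $\dot e(t)=-L_ge(t-\tau)$ is asymptotically stable exactly when $\lambda_{\max}(L_g)<\pi/(2\tau)$ [1]. In that case we say that the network *tolerates* $\tau$.

For $1\le m\le N$, let $H_\infty^*$ and $H_2^*$ be the least disorders among networks that have $N$ followers and $m$ links and tolerate $\tau$. The number of leaders is unrestricted, although our constructions use only one. Put

$$
\varepsilon=\frac{\pi}{2\tau}-\frac92,\qquad 
K=\begin{cases}\log_2(1/\varepsilon),&\tau<\pi/9,\\ \infty,&\tau\ge\pi/9.\end{cases}
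$$

We prove the following.

- For $\pi/10\le\tau\le\pi/8$, we have $H_\infty^*=\Theta(\rho\min\{\rho,K\})$ and $H_2^*=\Theta(N\min\{\rho,K\})$ (Theorem 1). So the bound $H_\infty\ge\rho$ of [1] can be improved by a factor of order $\min\{\rho,K\}$, and by no more.
- If $\tau\uparrow\pi/9$ and $\rho/K\to\infty$, then $H_\infty^*\sim\frac34\rho K$ and $H_2^*\sim(\frac{13}{36}+\frac3{8m})NK$. One sequence of networks attains both (Theorem 2).
- Without leaders, let the size tend to infinity and then let $\tau\uparrow\pi/9$. The best algebraic connectivity is asymptotic to $(\arcsin\frac13)^2/K^2$ (Theorem 3).

**Remark 1.** The coupling gain is fixed, as in [1]. With a common gain $g$, the critical delay becomes $\pi/(9g)$. We do not consider designs in which the gains may be lowered freely.

## IV. On the Structure of Networks with Spectral Radius Near 9/2

In Sections IV and V, we replace the leaders by $m$ leaders of degree one, one for each link. This leaves $L_g$ unchanged. The graph may become disconnected, but every component contains a leader.

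For an integer $h\ge1$, consider the condition

$$
\lambda_{\max}(L_g)\le \tfrac92+4^{-h}.\tag{$A_h$}
$$

It implies $(A_{h'})$ for $1\le h'\le h$. It also forces all degrees to be at most four, since follower degrees are diagonal entries of $L_g$.

### A. Branching at One Vertex

**Lemma 1.** Under $(A_h)$, every follower $v$ satisfies

$$
\sum_{x\in\mathcal F\setminus\{v\}}4^{-d(v,x)}+\frac89\sum_{x\in\mathcal S}4^{-d(v,x)}\le1+\frac12\,4^{-h}.\tag{2}
$$

*Proof.* Call the two sums $W_F$ and $W_S$. Put $f(x)=(-\frac12)^{d(v,x)}$ on the followers in the component of $v$, and $f=0$ elsewhere.

In a breadth-first tree rooted at $v$, every parent is a follower. The edge from $x$ to its parent contributes $9\cdot4^{-d(v,x)}$ to $E(f)$ if $x$ is a follower, and $4\cdot4^{-d(v,x)}$ if $x$ is a leader. With $\eta=4^{-h}$, we get

$$
9W_F+4W_S\le E(f)\le(\tfrac92+\eta)(1+W_F).
$$

Hence $W_F+\frac89W_S\le(\frac92+\eta)/(\frac92-\eta)\le1+\eta/2$. ∎

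**Definition 1.** An *$h$-tripod* at $v$ consists of three paths of length $h$ that start at $v$ and are otherwise disjoint. These paths are its *legs*, and the *level* of a vertex is its position along its leg. A vertex with an $h$-tripod is an *$h$-fork*.

**Lemma 2.** Assume $(A_h)$, and let $T$ be an $h$-tripod at $v$.

(a) Every vertex within distance $h-1$ of $v$ lies in $T$. The level of each vertex of $T$ equals its distance from $v$.

(b) If $h\ge5$, at most one edge outside $T$ meets a vertex of level at most $h-3$. Such an edge joins two vertices of level one.

*Proof.* (a) Vertices of level less than $h$ are followers. Counting each vertex at its level, $T$ contributes at least

$$
3\sum_{j=1}^{h-1}4^{-j}+\frac83\,4^{-h}=1-\frac43\,4^{-h}
$$

to the left side of (2). This leaves room for only $\frac{11}6 4^{-h}$. A further vertex within distance $h-1$ would add at least $\frac{32}9 4^{-h}$. A vertex of $T$ closer to $v$ than its level would add at least $\frac83 4^{-h}$. Both are impossible.

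(b) By (a), such an edge joins vertices $x_j$ and $y_{j'}$ on different legs, with levels satisfying $1\le j\le j'\le j+1$ and $j\le h-3$. Then $x_j$ has an $(h-j)$-tripod. One leg goes outward from $x_j$, one crosses to $y_{j'}$ and goes outward, and one goes inward and on through $v$ to the third leg of $T$.

If $j'\ge2$, then $y_{j'-1}$ is outside this tripod and within distance $2\le h-j-1$ of $x_j$. This contradicts (a), so $j=j'=1$.

Two such edges would share a vertex. That vertex would have an $(h-1)$-tripod avoiding its neighbor $v$, again contradicting (a). ∎

For $h\ge5$, define the *core* of an $h$-fork to be its component in the subgraph induced by the vertices of degree at least three. By Lemma 2, the core is a single vertex or a triangle, and its vertices have degree three.

Three *arms* $w_0w_1\cdots w_{h-3}$ leave the core. They are disjoint outside it, $w_0$ is in the core, and $w_1,\dots,w_{h-4}$ have degree two. All arm vertices are followers. A triangle has one arm at each corner.

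### B. The Distance Between Cores

The next lemma doubles the separation given by Lemma 2. This factor of two is needed for the leading constants.

**Lemma 3.** Assume $(A_h)$ with $h\ge5$. Distinct cores of $h$-forks are at distance at least $2h-9$.

*Proof.* Put $r=h-4$. Let the cores $Q,Q'$ be at distance $\ell$. We may assume $\ell\le2r$.

Call a path from $Q$ to $Q'$ a *thread* if its length is at most $2r+1$ and its interior vertices have degree two. A shortest path is a thread, because its first $r$ and last $r$ interior vertices lie on arms. There are at most two threads, since three would make a component with no leader.

Define $f(w_j)=c_i(-\frac12)^j$ for $0\le j\le r$ on the $i$th arm of $Q$, and $f=0$ elsewhere. If $Q$ is a vertex, take all $c_i=1$. If $Q$ is a triangle, let $(c_i)$ be a permutation of $(1,-1,0)$, with $1$ on a fixed shortest thread and $0$ on the other thread, if there is one. Define $g$ from $Q'$ in the same way, with coefficients $c_i'$. Both squared norms are at most $8/3$.

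Let $M=\frac92I-L_g$. Substitution shows that $Mf$ vanishes except at $w_r$ and $w_{r+1}$ on each arm, where

$$
(Mf)(w_r)=\tfrac12c_i(-\tfrac12)^r,\qquad (Mf)(w_{r+1})=c_i(-\tfrac12)^r.
$$

Thus $f^TMf\le\frac32 4^{-r}$, and likewise for $g$.

Only arms that begin a thread contribute to $g^TMf$. Number the arms so that each thread has the same index at both ends. A thread of length $\ell_i$ contributes $-\frac32c_ic_i'(-\frac12)^{\ell_i}$ if $\ell_i\le2r$, and $-2c_ic_i'(-\frac12)^{\ell_i}$ if $\ell_i=2r+1$.

The fixed shortest thread contributes $\frac32 2^{-\ell}$ in absolute value. A second thread of the same length contributes either the same amount or zero. A longer one contributes at most $2^{-\ell}$ in absolute value. Hence $|g^TMf|\ge2^{-\ell-1}$.

The matrix $M+4^{-h}I$ is positive semidefinite. The Cauchy–Schwarz inequality for this matrix gives

$$
2^{-\ell-1}\le\tfrac32\,4^{-r}+\tfrac{16}3\,4^{-h}<2\cdot4^{-r}.
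$$

Therefore $\ell\ge2r-1=2h-9$. ∎

### C. Zones and Connectors

**Definition 2.** Assume $(A_h)$ with $h\ge20$, and put $t=h-5$. A *zone* consists of the core of an $h$-fork and the first $t$ edges of each of its arms. Its three vertices $w_t$ are its *ports*. Delete all zone vertices other than ports. The components that remain are the *connectors*.

By Lemma 3, the zones are vertex-disjoint. Every leader lies in a connector, and no connector contains an $h$-fork.

**Lemma 4.** Every connector contains at most two ports.

*Proof.* A port has at most one neighbor in its connector. If a connector has three ports, a minimal subtree joining them has a vertex $u$ of degree three. Extend the three paths from $u$ through the ports and along the arms, as far as the vertices $w_1$. The extended paths meet only at $u$ and have length at least $t$. So $u$ is a $t$-fork.

Every $h$-fork is also a $t$-fork, and $u$ is not in the core of an $h$-fork. Lemma 3, with $t$ in place of $h$, puts $u$ at distance at least $2t-9$ from all those cores. The extended paths therefore have length at least $2t-10\ge h$. This makes $u$ an $h$-fork, a contradiction. ∎

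**Lemma 5.** Under $(A_h)$, a ball of radius $R\le h$ has at most $10R+4$ vertices. If $h\ge20$, the same bound holds for balls of every radius in a connector, with distance measured inside the connector.

*Proof.* Let $T$ be a breadth-first tree of the ball. In both cases it contains no $(h+1)$-tripod. Let $P$ be a longest path of $T$, of length $D\le2R$. For $v\in P$, let $T_v$ be the component containing $v$ after the edges of $P$ are removed from $T$. Let $b_v$ be its height.

Suppose $b_v\ge1$. Since $P$ is longest, it extends at least $b_v$ edges on both sides of $v$. Together with a deepest path of $T_v$, this gives a $b_v$-tripod, so $b_v\le h$.

By Lemma 2(a), $T_v$ has one vertex at each depth less than $b_v$. It then has at most three at depth $b_v$, so $|T_v|\le b_v+3$. The same lemma shows that any other $u\in P$ with $b_u\ge1$ is at least $b_v-1$ steps from $v$ along $P$.

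Summing these gaps along $P$ gives $\sum_v(b_v-1)_+\le D$. Hence $|T|\le4(D+1)+D\le10R+4$. ∎

## V. Application of the Structure to Lower Bounds on Disorder

### A. A Bound for All Sizes

**Proposition 1.** Assume $(A_h)$, and let $R$ be an integer with $1\le R\le\min\{h,\rho/20\}$. Then $H_\infty\ge\rho R/80$ and $H_2\ge NR/160$.

*Proof.* By Lemma 5, at most $10Rm\le N/2$ vertices are at distance less than $R$ from $\mathcal S$. The function $f=\min\{1,d(\cdot,\mathcal S)/R\}$ thus has $\|f\|^2\ge N/2$ and $E(f)\le40m/R$. Now (1) gives the first bound.

At least $N/2$ followers $v$ have $d(v,\mathcal S)\ge R$. For each of them, $(1-d(v,\cdot)/R)_+$ vanishes on $\mathcal S$ and has energy at most $40/R$. Hence $(L_g^{-1})_{vv}\ge R/40$, which gives the second bound. ∎

### B. The Leading Constants

Assume $(A_h)$ with $h\ge20$. Contract each connector and the core of each zone to a point, and call the result $\Gamma$. Let $\delta(x,y)$ be the distance between the images of $x$ and $y$ in $\Gamma$. Let $s(x)$ be the distance from $x$ to its core if $x$ is in a zone, and let $s(x)=t$ otherwise.

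Let $\mathbb T$ be the infinite cubic tree with each edge replaced by a path of length $2t$. By Lemma 4, the universal cover of each component of $\Gamma$ embeds as a subtree of $\mathbb T$. Cores go to branch vertices, and connectors go to midpoints of the paths.

For integers $J\ge1$ and $R\ge t$, put

$$
U(x;J,R)=\{y:\ \delta(x,y)<2tJ,\ d(x,y)<R\}.
$$

By the embedding, this set meets $O(2^J)$ zones and connectors. Each zone has at most $3t+3$ vertices. Inside a connector, every vertex of the set is within distance $R$ of $x$ or of one of at most two ports. Lemma 5 therefore gives

$$
|U(x;J,R)|\le C\,2^JR.\tag{3}
$$

**Proposition 2.** For networks satisfying $(A_h)$, as $h\to\infty$ and $\rho/h\to\infty$,

$$
H_\infty\ge\left(\tfrac32-o(1)\right)\rho h,\qquad 
H_2\ge\left(\tfrac{13}{18}+\tfrac3{4m}-o(1)\right)Nh.
$$

*Proof.* Choose $R=\lceil\sqrt{\rho t}\rceil$ and $J=\lfloor\frac18\log_2(\rho/t)\rfloor$. Then

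$$
J\to\infty,\qquad 2^Jt/R\to0,\qquad 4^JR/\rho\to0.\tag{4}
$$

*Step 1: a test function at each vertex.* Fix a vertex $x$, put $s=s(x)$, and let $\tilde x\in\mathbb T$ be a lift of its image. The resistances from $\tilde x$ to infinity through the two ends of its subdivided edge are $2t+s$ and $4t-s$. In parallel they give

$$
\omega(s)=\frac{(2t+s)(4t-s)}{6t}\in\left[\frac{4t}3,\frac{3t}2\right].
$$

Let $\varphi$ be the corresponding potential, with $\varphi(\tilde x)=1$ and energy $1/\omega(s)$. It decreases along every ray from $\tilde x$ and halves between successive branch vertices. Thus

$$
\varphi_J=\frac{(\varphi-2^{1-J})_+}{1-2^{1-J}}
$$

vanishes at distance $2tJ$ and beyond. Its energy is at most $(1+o(1))/\omega(s)$.

At each vertex of $\Gamma$, take the maximum of $\varphi_J$ over its lifts, using zero on other components. This does not increase the energy. Indeed, lift each edge at a maximizing lift of its higher endpoint. The difference across the lifted edge is at least that across the original, and distinct edges have distinct lifts.

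Pull this function back to the network, which preserves its energy, and call it $g_x^0$. Put

$$
g_x=\big(g_x^0-d(x,\cdot)/R\big)_+.
$$

Then $0\le g_x\le1$, $g_x(x)=1$, and $g_x$ is supported in $U=U(x;J,R)$. At most $4|U|$ edges meet $U$, so

$$
\sqrt{E(g_x)}\le\sqrt{E(g_x^0)}+2\sqrt{|U|}/R.
$$

By (3) and (4), uniformly in $x$,

$$
E(g_x)\le\frac{1+o(1)}{\omega(s(x))}.\tag{5}
$$

*Step 2: the bound on $H_\infty$.* Let $f=1-\max_{x\in\mathcal S}g_x$, which vanishes on $\mathcal S$. Every leader has $s(x)=t$, so (5) gives

$$
E(f)\le\sum_{x\in\mathcal S}E(g_x)\le(1+o(1))\frac{2m}{3t}.
$$

By (3) and (4), $f=1$ at all but $o(N)$ followers. The first bound follows from (1).

*Step 3: the bound on $H_2$.* Call a follower *remote* if it lies in no set $U(x;2J,2R)$ with $x\in\mathcal S$. By (3) and (4), all but $o(N)$ followers are remote.

For remote $v$, the supports of $g_v$ and $1-f$ are disjoint and nonadjacent. So $g_v$ vanishes on $\mathcal S$, and no edge contributes to both $E(f)$ and $E(g_v)$. Using $f/E(f)+g_v/E(g_v)$ in (1) gives

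$$
(L_g^{-1})_{vv}\ge\frac1{E(f)}+\frac1{E(g_v)}\ge(1-o(1))\left(\frac{3t}{2m}+\omega(s(v))\right).
$$

The mean of $\omega(s(v))$ over a zone is

$$
(1+o(1))\,\frac1t\int_0^t\omega(s)\,ds=\left(\frac{13}9+o(1)\right)t.
$$

Outside the zones, $\omega$ has the larger value $3t/2$. Omitting the followers that are not remote changes the sum by $o(Nt)$. Summing over remote followers and dividing by two completes the proof. ∎

## VI. Robustness in Subdivided Random Regular Graphs

We use two facts about a uniformly random cubic graph on $p$ vertices, where $p$ is even and tends to infinity. Its second largest adjacency eigenvalue is at most $2\sqrt2+o(1)$ asymptotically almost surely [12]. Its expected number of cycles of any fixed length is bounded [13].

In particular, there is a constant $\gamma\in(0,\frac1{10}]$ such that cubic graphs with algebraic connectivity at least $\gamma$ exist for every even $p\ge4$. For the finitely many small orders, any connected cubic graph will do.

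### A. The Construction and Its Delay Threshold

Let $0<\varepsilon\le\frac12$ and $a=\lceil\frac12\log_2(25/\varepsilon)\rceil$, so that $K\le2a\le K+7$.

**Definition 3.** Take a cubic graph $X$ on $p$ vertices with algebraic connectivity at least $\gamma$, and mark $k$ of its edges, where $1\le k\le p/2$. Replace each marked edge by a path of length $2a$, and link its midpoint to the leader. Replace each other edge by a path of length at least $2a$. The result is a *block*.

A block can be given any number $N'\ge12a$ of followers. Take the largest even $p$ with $p(3a-\frac12)\le N'$, and start with all lengths equal to $2a$. Fewer than $6a$ followers remain, and we spread them evenly over the unmarked edges. All lengths are then at most

$$
\ell=2a+\lceil6a/p\rceil=O(K).
$$

When several blocks share the leader, $L_g$ is the direct sum of their grounded Laplacians.

**Lemma 6.** Every block satisfies $\lambda_{\max}(L_g)<\frac92+\varepsilon$.

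*Proof.* Put $\eta=\varepsilon/5$ and $u_j=2^{-j}+\eta2^j$. Then $u_{j-1}+u_{j+1}=\frac52u_j$. For $j\ge a$ we have $\eta4^j\ge5$, and hence $u_{j-1}\le\frac34u_j$.

Let $y(x)=u_j$, where $j$ is the distance from $x$ to the nearest vertex of $X$. Let $|L_g|$ be the entrywise absolute value of $L_g$. We bound the ratio $(|L_g|y)(x)/y(x)$.

- At a vertex of $X$, it is $3+3u_1/u_0\le\frac92+\frac92\eta$.
- At a linked midpoint, it is $3+2u_{a-1}/u_a\le\frac92$.
- At any other follower, one neighbor has value $u_{j-1}$ and the other has value at most $u_{j+1}$. This includes the middle of a path, where $j\ge a$. The ratio is at most $\frac92$.

Since $y$ is positive, the spectral radius of $|L_g|$, and hence that of $L_g$, is at most $\frac92+\frac9{10}\varepsilon$. ∎

### B. Network Disorder

**Lemma 7.** In a block, let $f$ vanish at the leader, and let $\bar f$ be its mean over the vertices of $X$. Then

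$$
\sum_{u\in X}(f(u)-\bar f)^2\le\frac{\ell}{\gamma}E(f),\qquad 
\sum_{x\in\mathcal F}(f(x)-\bar f)^2\le C\ell^2E(f).\tag{6}
$$

Moreover, $(L_g^{-1})_{xx}\le C\ell$ for every follower $x$.

*Proof.* If $x,y$ lie on the path replacing an edge $e$, then $(f(x)-f(y))^2\le\ell E_e(f)$, where $E_e$ is the energy on that path. So the restriction of $f$ to $X$ has energy at most $\ell E(f)$ in $X$. This gives the first inequality. Comparing each follower with an end of its path and summing gives the second.

The same comparisons give $|f(x)-\bar f|\le C\sqrt{\ell E(f)}$ at every follower. At a linked midpoint, $|f|\le\sqrt{E(f)}$. Hence $f(x)^2\le C\ell E(f)$ for all $x$, and (1) applies. ∎

**Theorem 1.** For all $1\le m\le N$ and $\pi/10\le\tau\le\pi/8$,

$$
H_\infty^*=\Theta\big(\rho\min\{\rho,K\}\big),\qquad H_2^*=\Theta\big(N\min\{\rho,K\}\big),
$$

with absolute implied constants. One network with a single leader attains both orders.

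*Proof.* Here $K\ge1$. If $\min\{\rho,K\}<20$, the lower bounds follow from $H_\infty\ge\rho$ and $H_2\ge N/10$. The first is (1) with $f=1$ on $\mathcal F$, and the second holds because $\lambda_{\max}(L_g)<5$. Otherwise, apply Proposition 1 with $h=R=\lfloor\min\{\rho,K\}/20\rfloor$.

For the upper bounds, first attach $m$ paths to one leader, each by an end and each with $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$ followers. This network has $\lambda_{\max}(L_g)<4$, so it tolerates $\pi/8$. The diagonal entries of $L_g^{-1}$ are at most $2\rho$. Thus $H_2\le N\rho$, and bounding by the trace on each path gives $H_\infty\le4\rho^2$. This suffices if $K=\infty$ or $\rho<12a$.

In the remaining case, replace each path by a block of the same size with one link. The network tolerates $\tau$ by Lemma 6. By Lemma 7, the inverse grounded Laplacian of each block has trace $O(\rho K)$. Hence $H_\infty=O(\rho K)$ and $H_2=O(NK)$. ∎

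**Theorem 2.** Let $\tau\uparrow\pi/9$ and $\rho/K\to\infty$, with $m\ge1$ varying arbitrarily. Then

$$
H_\infty^*=\left(\frac34+o(1)\right)\rho K,\qquad 
H_2^*=\left(\frac{13}{36}+\frac3{8m}+o(1)\right)NK.
$$

One sequence of networks, each with a single leader, attains both formulas.

*Proof.* The lower bounds are Proposition 2 with $h=\lfloor K/2\rfloor$.

*Step 1: choice of blocks.* Fix positive integers $B$ and $J$. If $m\le2B$, use one block with $k=m$. Otherwise, divide the links among blocks with $B\le k\le2B$. Give a block with $k$ links $N'$ followers, where $|N'-k\rho|<1$ and the total is $N$. In every block, $p\to\infty$ and $\ell=(1+o(1))K$.

Call an edge of $X$ *good* if the vertices within distance $J$ of its ends induce a tree. By the two facts on random cubic graphs, we can choose $X$ so that all but $o(p)$ edges are good. Mark $k$ good edges at pairwise distance greater than $2J$. The resulting network tolerates $\tau$ by Lemma 6.

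*Step 2: local flows.* Let $x$ lie a fraction $\sigma$ of the way along the path replacing a good edge. Send flow $(2-\sigma)/3$ from $x$ to the start of the path, and flow $(1+\sigma)/3$ to its other end. Continue outward for $J$ further edges of $X$, splitting equally at each branch vertex. This unit flow $\psi_x$ has energy at most $\ell q(\sigma)$, where

$$
q(\sigma)=\frac{(1+\sigma)(2-\sigma)}3,\qquad q(\tfrac12)=\frac34,\qquad\int_0^1q(\sigma)\,d\sigma=\frac{13}{18}.
$$

It ends in a probability distribution $\mu_x$ on $X$ with $\|\mu_x\|^2\le2^{-J}$. Let $f$ vanish at the leader, and write $\nabla f$ for its drops along edges. Summation by parts and (6) give

$$
f(x)-\mu_x(f)=\langle\psi_x,\nabla f\rangle,\qquad |\mu_x(f)-\bar f|\le\sqrt{2^{-J}\ell E(f)/\gamma}.\tag{7}
$$

Let $\psi$ be the average of the flows from the $k$ linked midpoints. Their supports are disjoint, so $\psi$ has energy at most $3\ell/(4k)$. Put $\zeta=(2^J\gamma)^{-1/2}+\ell^{-1/2}$.

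*Step 3: the bound on $H_\infty$.* Average (7) over the linked midpoints, at each of which $|f|\le\sqrt{E(f)}$. This gives

$$
|\bar f|\le\left(\sqrt{3/(4k)}+\zeta\right)\sqrt{\ell E(f)}.
$$

By (6), $\|f\|\le\sqrt{N'}\,|\bar f|+C\ell\sqrt{E(f)}$. Since $\ell=o(\rho)$, every block has

$$
H_\infty\le\left(\sqrt{3/4}+\sqrt{2B}\,\zeta+o(1)\right)^2\rho K.
$$

*Step 4: the bound on $H_2$.* Suppose $x$ lies on a good edge at distance greater than $2J$ from every marked edge. Then $\psi_x$ and $\psi$ have disjoint supports. Subtracting the averaged identity from (7) gives

$$
|f(x)|\le\left(\sqrt{q(\sigma)+3/(4k)}+2\zeta\right)\sqrt{\ell E(f)}.
$$

This covers all but $o(N')$ followers, and Lemma 7 bounds the diagonal entries of the others. By (1), the block has

$$
\operatorname{trace}(L_g^{-1})\le\left(\frac{13}{18}+\frac3{4k}+O(\zeta)+o(1)\right)N'K.
$$

Finally, $1/k\le1/m+1/B$. Take upper limits along the given sequence, then let $J\to\infty$, and then let $B\to\infty$. A diagonal choice of $B$ and $J$ gives one sequence that attains both bounds. ∎

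### C. The Design Problem with a Link Budget

Theorem 2 gives the optimum of the design problem in [1] asymptotically when links are scarce.

**Corollary 1.** Let $\Lambda^*$ be the least value of $\lambda_{\max}(L_g)$ among networks with $N$ followers, $m$ links and $\lambda_1(L_g)\ge\beta$. If $\beta\rho\to0$ and $\beta\rho^2\to\infty$, then

$$
\Lambda^*=\frac92+2^{-(4/3+o(1))/(\beta\rho)}.
$$

*Proof.* Fix $\eta\in(0,1)$ and put $K_\pm=(1\pm\eta)\frac4{3\beta\rho}$. Then $K_\pm\to\infty$ and $\rho/K_\pm\to\infty$. By Theorem 2, eventually $H_\infty^*<1/\beta$ at $K_-$ and $H_\infty^*>1/\beta$ at $K_+$. Hence $2^{-K_+}\le\Lambda^*-\frac92<2^{-K_-}$. ∎

## VII. The Trade-off in Leaderless Networks

Without leaders, the convergence rate is $\lambda_2(L)$, and consensus under delay $\tau$ requires $\lambda_{\max}(L)<\pi/(2\tau)$ [2]. Let $\lambda_2^*(\varepsilon)$ be the upper limit, as $n\to\infty$, of the largest $\lambda_2(L)$ among $n$-vertex graphs with $\lambda_{\max}(L)<\frac92+\varepsilon$.

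The upper bound below combines our decomposition with the radial test functions used to prove the Alon–Boppana theorem [14].

**Theorem 3.** As $\varepsilon\downarrow0$,

$$
\lambda_2^*(\varepsilon)=(1+o(1))\left(\frac{\arcsin(1/3)}{\log_2(1/\varepsilon)}\right)^2.
$$

*Proof.* Put $\vartheta=\arcsin\frac13$, so that $3\cos\vartheta=2\sqrt2$. Replace every edge of a cubic graph $X$ by a path of length $\ell$, and let $\lambda=2-2\cos\kappa$ with $0<\ell\kappa<\pi$. On the path from $u$ to $v$, the equation $Lf=\lambda f$ forces

$$
f_j=\frac{f(u)\sin((\ell-j)\kappa)+f(v)\sin(j\kappa)}{\sin(\ell\kappa)}.\tag{8}
$$

At a vertex $u$ of $X$, the equation becomes

$$
\sum_{v\sim_X u}f(v)=\alpha(\kappa)f(u),\qquad\alpha(\kappa)=3\cos(\ell\kappa)+\tan(\kappa/2)\sin(\ell\kappa).\tag{9}
$$

*Lower bound.* Take $X$ random and $\ell=2a$. The proof of Lemma 6 gives $\lambda_{\max}(L)<\frac92+\varepsilon$.

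If $\lambda$ as above is an eigenvalue of $L$, then $\alpha(\kappa)$ is an adjacency eigenvalue of $X$. It is not $3$, since (8) would then give an eigenvector of constant sign. So $3\cos(\ell\kappa)\le\alpha(\kappa)\le2\sqrt2+o(1)$ as $X$ grows. Hence $\lambda_2^*(\varepsilon)\ge2-2\cos(\vartheta/(2a))$.

*Upper bound.* Let $h=\lfloor K/2\rfloor\ge20$ and $\ell=2t$. Lemmas 1–5 and (3) hold for connected leaderless graphs with more than $6h$ vertices, with $L$ in place of $L_g$. The presence of a leader was used only to exclude three threads in Lemma 3, and the size assumption now does that.

Fix $J\ge2$. Let $\alpha_J$ be the adjacency spectral radius of the ball of radius $J-1$ in the cubic tree, so that $\alpha_J\uparrow2\sqrt2$. By continuity, some $\kappa\in(0,\pi/(2\ell))$ has $\alpha(\kappa)=\alpha_J$.

Extend the Perron vector of that ball by zero, and interpolate by (8). This gives a radial function $\varphi$ on $\mathbb T$. At distances less than $\ell J$ it is positive and satisfies $L\varphi=\lambda\varphi$, and elsewhere it vanishes. Summing this equation over balls shows that $\varphi$ decreases with distance.

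For a core $Q$, put $g=\varphi(\delta(Q,\cdot))$ on $\Gamma$. A vertex at distance $j\ge1$ has a neighbor at distance $j-1$. It has at most one other neighbor, or at most two if $\ell$ divides $j$. Since $\varphi$ decreases, $Lg\le\lambda g$ wherever $g>0$. So $E(g)\le\lambda\|g\|^2$. Pulling $g$ back to the original graph preserves its energy and does not decrease its norm.

If two cores are more than $2\ell J$ apart in $\Gamma$, their functions have disjoint, nonadjacent supports. Then $\lambda_2(L)\le\lambda$.

Otherwise, (3) shows that every ball of radius $R\ge t$ has at most $C4^JR$ vertices. The diameter $D$ tends to infinity with $n$. Take $R=\lfloor D/3\rfloor$ and the functions $(1-d(x,\cdot)/R)_+$ at the two ends of a diameter. They give $\lambda_2(L)\le C4^J/R\to0$.

Thus $\lambda_2^*(\varepsilon)\le\kappa^2$. By (9), $3\cos(\ell\kappa)=\alpha_J-O(1/\ell)$. Letting $J\to\infty$ and $\varepsilon\to0$ gives $\ell\kappa\to\vartheta$. Both $2a$ and $2t$ are asymptotic to $K$, so the two bounds agree. ∎

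## VIII. Summary and Conclusions

With unit weights and $\rho$ followers per link, the best $\mathcal H_\infty$ disorder grows linearly in $\rho$ for each fixed delay below $\pi/9$. It grows quadratically for delays from $\pi/9$ to $\pi/8$. As the delay approaches $\pi/9$ from below, the coefficient of the linear growth diverges like $\frac34\log_2(1/\varepsilon)$. In that limit, subdivided random cubic graphs are asymptotically optimal among sufficiently large networks for both disorders and for the leaderless convergence rate.

For a fixed delay, and when $\rho=O(K)$, we have determined the disorders only up to constant factors. The leading constants in those regimes remain to be found.
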